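\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\setlist[enumerate]{label=\upshape(\roman*),leftmargin=*}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\PP}{\mathcal P}
\newcommand{\tp}{^\top}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\ori}{or}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{\bf Efficiency Bounds for Tensor-Factor-BEKK Models with Gaussian
Factor Innovations: The Oracle Threshold and Beyond}
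\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Volatility models for large arrays of returns are usually fitted to estimated
factors, and inference proceeds as though the factors had been observed. We
determine when any estimator can justify this practice, and the best attainable
precision when none can, in the Tensor-Factor-BEKK model of Gong and Jiang
(2026). There are $T$ arrays with $d\to\infty$ entries. The factors are strong,
fixed in number and covariance stationary, with a nonsingular ARCH matrix. The
idiosyncratic errors are i.i.d.\ over time and independent of the factors, with
an unknown law that has sufficiently many bounded moments. For Gaussian factor
innovations, the efficiency bound for the volatility parameters is a step
function of the growth rate of $T$. It equals an explicit matrix $V_K$ when
$d^{2K}\lesssim T\ll d^{2K+2}$, where $V_0$ is the bound with observed factors,
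and we construct estimators that attain it. The first step is strict at every
parameter value, and each later step is strict on an open set. Uniform oracle
efficiency is therefore possible if and only if $T=o(d^2)$, whatever the
individual mode dimensions. For Gaussian errors only the first step occurs. For
non-Gaussian innovations with a positive density, and under sixth moments, a
two-step QMLE with a modified first step is oracle equivalent when $T=o(d^2)$.
\end{abstract}

\section{Introduction}
Portfolios sorted by sector, size and other characteristics produce a large
array of returns at every date. A standard way to describe the risk of so many
series is to let a few latent factors carry all of the conditional
heteroskedasticity; see \citet{dn} and \citet{hrs} for vectors and \citet{yu}
for matrices. \citet{gj} recently gave the tensor version, the
Tensor-Factor-BEKK (TF-BEKK) model, whose latent core follows a
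Kronecker-structured form of the recursion of \citet{ek}.

Such models are estimated by extracting the factors and then fitting the
volatility recursion to them. \citet[Theorem~6.3]{gj} show that the resulting
quasi-maximum likelihood estimator (QMLE) behaves like the oracle QMLE, which
sees the factors, under a negligibility condition. For
$d_1\times\cdots\times d_m$ arrays with $d=\prod_kd_k$ entries, that condition
requires both $T=o(d)$ and $T=o(\min_kd_k^2)$. Financial samples tend to have
the opposite shape: their own application has $T=800$ and a $5\times3\times3$
array. Two questions follow. How long can the sample be before oracle precision
is lost to every estimator? What is the best precision after that point?

Earlier work on these questions falls into three groups. The first analyzes
particular two-step estimators. \citet{bn} obtain oracle inference in linear
factor-augmented regressions when $\sqrt T/d\to0$, and \citet{gp} find a bias
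when $\sqrt T/d$ has a positive limit. \citet{bd} develop joint asymptotics for
principal components followed by QMLE in nonlinear models that include factor
GARCH. The second group concerns efficiency. \citet{gg} derive the bound for
nonlinear panels with conditionally independent units and a cross-section that
is large relative to $T$. There the factor dynamics can be estimated as well as
with observed factors. The third group studies small measurement errors.
\citet{ch} expands the observed density in the error variance. For independent
observations, \citet{ez} obtain root-$T$ estimators by treating the first few
error moments as unknown parameters, under a rank condition. Our upper bound
uses their idea. We know of no matching lower bound in that literature, and of
no efficiency bound for latent volatility dynamics outside the oracle regime.

This paper answers both questions for Gaussian factor innovations and all
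polynomial growth rates of $T$. The mechanism is as follows. Even with known
loadings, the factor is seen with an error of order $d^{-1/2}$. When the
idiosyncratic errors may be cross-sectionally dependent, the cross-section does
not reveal the law of this error. Its cumulants of order $2K$ have size
$d^{-K}$. Once $d^{-K}\gtrsim T^{-1/2}$ they must be learned from the time
series, which uses up information about the volatility parameters. We make three
contributions.

First, we prove that no regular estimator has an asymptotic covariance below an
explicit matrix $V_K$ when $T\gtrsim d^{2K}$, and we give a local minimax
version that covers all estimators. The matrix $V_1$ differs from the oracle
covariance $V_0$ at every parameter value, by a factor that can be arbitrarily
large. Each of the later thresholds $T\asymp d^4,d^6,\ldots$ raises the bound
again on an open set of parameters.

Second, we attain $V_K$ when $T=o(d^{2K+2})$, with unknown loadings and an
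unknown error law having $\max(4,2K+2)$ bounded moments. The factors need only
two moments, and the rank condition is proved. Hence $T=o(d^2)$ is necessary and
sufficient for uniform oracle efficiency. On an open dense set of parameters, we
also obtain root-$T$ estimation however slowly $d$ diverges.

Third, for non-Gaussian innovations with a positive density and under sixth
moments, we show that a two-step QMLE with a modified first step is oracle
equivalent when $T=o(d^2)$. None of the results restricts the individual mode
dimensions, and the vector model $m=1$ is included. The upper bounds assume
errors that are i.i.d.\ over time and independent of the factors. The lower
bounds carry over to any larger model.

Section~\ref{sec:model} states the model and an identification result.
Section~\ref{sec:bounds} derives the efficiency bounds,
Section~\ref{sec:est} constructs the estimators, and Section~\ref{sec:con}
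concludes. The proofs are in the supplement that follows the main text.

\medskip\noindent\textit{Notation.}
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_q$ for the Euclidean, operator
and $L^q$ norms, $\rho$ for the spectral radius, and $\preceq$ for the positive
semidefinite order. The projector onto the leading $r$ eigenvectors of a
symmetric matrix $X$ is $\Proj_r(X)$. Limits are taken as $T\to\infty$ with
$d=d(T)\to\infty$. The relations $a\lesssim b$ and $a\ll b$ mean $a=O(b)$ and
$a=o(b)$.

\section{The TF-BEKK model}\label{sec:model}
\subsection{Model specification}
Let $x_t\in\R^d$ and $s_t\in\R^r$ be the vectorized observation and factor
tensors, where the ranks in $r=\prod_kr_k$ are fixed and known. We observe
$x_1,\dots,x_T$ from
\begin{equation}\label{eq:model}
\begin{gathered}
x_t=\sqrt d\,Us_t+e_t,\qquad s_t=H_t^{1/2}\eta_t,\\
H_t=\Omega+As_{t-1}s_{t-1}\tp A\tp+BH_{t-1}B\tp .
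\end{gathered}
\end{equation}
The $\eta_t$ are i.i.d.\ with mean zero and covariance $I_r$, and $\eta_t$ is
independent of $\F_{t-1}=\sigma(s_i:i<t)$. Each of $U,\Omega,A,B$ is a Kronecker
product of $m\ge1$ mode matrices, as in $A=A_m\otimes\cdots\otimes A_1$.

We use the normalization of \citet{gj}. Thus $\Omega_k=C_kC_k\tp$ in Cholesky
form, the $(1,1)$ entries of $C_k,A_k,B_k$ equal one for $k\ge2$, and those of
$A_1,B_1$ are positive. The free entries form $\theta\in\R^p$. The map
$\theta\mapsto(\Omega,A,B)$ is injective, as is its derivative. Let $\Theta^*$
be the open set on which $\Omega\succ0$, $A$ is nonsingular and
\begin{equation}\label{eq:stat}
\rho(A\otimes A+B\otimes B)<1 .
\end{equation}
If $\eta_t$ has a positive density, \eqref{eq:stat} gives a unique stationary
ergodic solution, and it has finite variance \citep[Theorem~2.4]{bfs}. We always
take this solution. It satisfies
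\begin{equation}\label{eq:H}
H_t=\Sigma+\sum_{j\ge1}\Psi_js_{t-j}s_{t-j}\tp\Psi_j\tp,\qquad
\Psi_j=B^{j-1}A,\quad \Sigma=\sum_{j\ge0}B^j\Omega(B^j)\tp .
\end{equation}

\subsection{Regularity conditions}
Fix constants $c_0>0$, $M>0$ and $q\ge4$.

\begin{assumption}\label{as:load}
$U\tp U=I_r$. For a known $d\times r$ matrix $J$ with $\|J\|\le1$, the matrix
$J\tp U$ is symmetric and $J\tp U\succeq c_0I_r$.
\end{assumption}

\begin{assumption}\label{as:err}
The $e_t$ are i.i.d.\ and independent of $\{s_t\}$. Their unknown law $F$ has
mean zero and satisfies $\sup_{|v|=1}\|v\tp e_t\|_q\le M$.
\end{assumption}

\begin{assumption}\label{as:gauss}
$\eta_t\sim\mathcal N(0,I_r)$.
\end{assumption}

Assumption~\ref{as:load} orients the factors by a reference matrix, as in
\citet{gj}, with $J=J_m\otimes\cdots\otimes J_1$. It gives $U=\ori(UU\tp)$,
where $\ori(\Pi)=\Pi J(J\tp\Pi J)^{-1/2}$. Assumption~\ref{as:err} describes an
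approximate factor model: $\Sigma_e=\Var(e_t)$ has bounded eigenvalues and is
otherwise unrestricted. Assumption~\ref{as:gauss} makes the oracle QMLE
efficient, so any loss is due to the latency of the factors. It is dropped in
Section~\ref{sec:qmle}.

Given a compact $\Theta\subset\Theta^*$, a sequence $(\theta_T,U_T,F_T)$ is
\emph{admissible} if $\theta_T\to\theta$ in $\Theta$ and
Assumptions~\ref{as:load}--\ref{as:gauss} hold. We express uniformity as
convergence along all admissible sequences.

\subsection{Identification}
For a finite list $a=(a_0,\dots,a_l)$ of vectors in $\R^r$, define
\[
f_{a,t}=\prod_{j=0}^l\cos(a_j\tp s_{t-j}),\quad
\varphi_a(\theta)=\E_\theta f_{a,t},\quad \psi_a=\log\varphi_a,\quad
\chi_a=\psi_a-\sum_{j=0}^l\psi_{(a_j)} .
\]
Adding small i.i.d.\ errors $u_t$ to the factors changes $\psi_a$ by
$\sum_j\log\E\cos(a_j\tp u_t)$. It therefore leaves the contrast $\chi_a$
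unchanged.

\begin{proposition}\label{pr:id}
Under Assumption~\ref{as:gauss}, each $\varphi_a$ is positive and continuously
differentiable on $\Theta^*$, and the contrasts $\{\chi_a(\theta)\}_a$ determine
$\theta\in\Theta^*$. The set $\Theta^\circ$ on which the gradients
$\{\nabla\chi_a(\theta)\}_a$ span $\R^p$ is open and dense in $\Theta^*$.
\end{proposition}

Proposition~\ref{pr:id} shows that the dynamics alone separate the factors from
serially independent noise. This applies even to the intercept $\Omega$.

\section{Efficiency bounds}\label{sec:bounds}
\subsection{Noise scores and information}
Regard $\ell_t=-\frac12\{\log\det(2\pi H_t)+s_t\tp H_t^{-1}s_t\}$ as a function
of $\theta$ and of the path $s$ through \eqref{eq:H}. Write $\dot\ell_t$ for its
gradient in $\theta$, and $\partial_i$ for the gradient in $s_i$. Let $\PP_K$ be
the space of even real polynomials $P$ on $\R^r$ with degree at most $2K$ and
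$P(0)=0$, so that $\PP_0=\{0\}$. With
$L_{i,t}=\exp(\ell_i+\cdots+\ell_t)$ and $L_{i,i-1}=1$, set
\begin{equation}\label{eq:zeta}
Q_{i,t}=\frac{P(\partial_i)L_{i,t}}{L_{i,t}},\qquad
\Delta_{i,t}=Q_{i,t}-Q_{i,t-1},\qquad
\zeta_t^P=\sum_{i\le t}\Delta_{i,t}.
\end{equation}
We call $\zeta_t^P$ the \emph{noise score}. Formally, it is the score for adding
to each factor an error whose cumulant generating function is an infinitesimal
multiple of $P$. Define
\begin{equation}\label{eq:V}
\I_\theta(h,P)=\E_\theta(h\tp\dot\ell_0+\zeta_0^P)^2,\qquad
h\tp V_K(\theta)^{-1}h=\min_{P\in\PP_K}\I_\theta(h,P).
\end{equation}

\begin{proposition}\label{pr:info}
Under Assumption~\ref{as:gauss}, for every $K\ge0$ the quadratic form
$\I_\theta$ on $\R^p\times\PP_K$ is finite, positive definite and continuous in
$\theta\in\Theta^*$. Hence $V_0\preceq V_1\preceq\cdots$ are finite and
continuous. Moreover, $\sup_K\|V_K(\theta)\|<\infty$ for
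$\theta\in\Theta^\circ$.
\end{proposition}

The matrix $V_K$ is the $\theta$-block of the inverse of $\I_\theta$. In
particular, $V_0$ is the asymptotic covariance of the oracle QMLE. None of the
$V_K$ depends on the loadings or on the error law.

\subsection{Lower bounds}
Fix $\theta_0\in\Theta^*$, loadings $U=U_T$, arbitrary error laws $F_T^0$ and
$\epsilon>0$. Let $\mathcal E_T$ be the set of laws of $e^0+U\xi$, where
$e^0\sim F_T^0$ and $\xi\in\R^r$ is symmetric, independent of $e^0$, with
$\|\xi\|_q\le\epsilon$. All these laws satisfy Assumption~\ref{as:err} if
$F_T^0$ does so with constant $M-\epsilon$.

\begin{theorem}\label{th:lower}
Suppose Assumption~\ref{as:gauss} holds and the errors are i.i.d.\ and
independent of the factors. Let $K\ge0$ and $|c|=1$. Let $\widehat\theta$ be any
estimator, which may use $U$ and $F_T^0$.
\begin{enumerate}
\item If $T/d^{2K}\to\infty$, then
\[
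\lim_{b\to\infty}\liminf_{T\to\infty}
\sup_{\substack{|\theta-\theta_0|\le b/\sqrt T\\ F\in\mathcal E_T}}
\E_{\theta,F}\min\bigl[T\{c\tp(\widehat\theta-\theta)\}^2,\,4b^2\bigr]
\ge c\tp V_K(\theta_0)c .
\]
\item Suppose $\liminf T/d^{2K}>0$ and $\widehat\theta$ is regular, meaning that
$\sqrt T(\widehat\theta-\theta_T)$ has the same weak limit $Z$ for all
$\theta_T=\theta_0+O(T^{-1/2})$ and $F_T\in\mathcal E_T$. Then
$\Var(c\tp Z)\ge c\tp V_K(\theta_0)c$.
\end{enumerate}
For $K\le1$, both statements remain true when $\xi$ is required to be Gaussian.
\end{theorem}

The bound applies arbitrarily close to any given error law, including
independent standard normal entries. When the entries of $\sqrt d\,U$ are
bounded, the perturbation changes each entry of $\Sigma_e$ by
$O(\epsilon^2/d)$. The usual bounded row sum condition therefore does not
exclude it.

The likelihood of a BEKK process observed with noise has no closed form, and the
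proof avoids it. We construct error laws along which the observed score is
exactly a conditional expectation of the latent scores in \eqref{eq:V}. Jensen's
inequality then bounds the information, as in the convolution inequality of
\citet{stam}.

\subsection{Strictness of the steps}
\begin{theorem}\label{th:strict}
Under Assumption~\ref{as:gauss}, the following hold for all ranks
$r_1,\dots,r_m$.
\begin{enumerate}
\item $V_1(\theta)\ne V_0(\theta)$ for every $\theta\in\Theta^*$.
\item For every $K$, the matrices $V_0,\dots,V_K$ are distinct on a nonempty
open subset of $\Theta^*$.
\item The largest eigenvalue of $V_0^{-1}V_1$ is unbounded on $\Theta^*$.
\end{enumerate}
\end{theorem}

Thus every threshold in Theorem~\ref{th:lower} marks a real loss of information.
The large losses in part (iii) occur under weak volatility clustering, where
factor variance and noise variance are hard to tell apart.

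\section{Two-step estimation and asymptotic theory}\label{sec:est}
\subsection{Factor recovery}
Principal components are biased by $\Sigma_e$, and in long samples the bias can
exceed $T^{-1/2}$. We remove it by using lagged returns as instruments for the
second moments. Related constructions appear in \citet{lgly} and \citet{ls}.

Let $T_0=\lceil\sqrt T\rceil$ and $N=T-T_0$. Compute the pilot
$W=\ori\{\Proj_r(\sum_{t\le T_0}x_tx_t\tp)\}$ and $y_t=W\tp x_t/\sqrt d$. Let
$(k_{tt'})_{T_0<t,t'\le T}$ be the matrix with entries
$\exp(-|y_{t-1}-y_{t'-1}|^2/2)$, after centering its rows and columns. Define
\[
\widehat M=\frac1{N^2d}\sum_{t,t'>T_0}k_{tt'}(y_t\tp y_{t'})\,x_tx_{t'}\tp,
\qquad \widehat U=\ori\{\Proj_r(\widehat M)\},\qquad
\widehat s_t=(W\tp\widehat U)^{-1}y_t .
\]
If an inverse does not exist, use any fixed convention that keeps
$W\tp W=I_r$. Let $\G$ be the $\sigma$-field generated by all the factors and by
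$e_1,\dots,e_{T_0}$.

\begin{proposition}\label{pr:first}
Consider an admissible sequence. Alternatively, fix $\theta\in\Theta^*$, let
Assumptions~\ref{as:load}--\ref{as:err} hold, and let $\eta_t$ have a positive
density on $\R^r$. With probability tending to one, for all $T_0<t\le T$,
\[
\widehat s_t=(I_r+\Xi)(s_t+u_t),\qquad u_t=\Lambda e_t/\sqrt d,
\]
where $\Lambda$ is $\G$-measurable, $\|\Lambda\|\le2$, and
$\|\Xi\|=O_p\{(Td)^{-1/2}+T^{-1}\}$.
\end{proposition}

Estimating the loadings thus costs $o_p(T^{-1/2})$ whenever $d\to\infty$. What
remains is a conditionally i.i.d.\ measurement error of order $d^{-1/2}$.

\subsection{Efficient estimation}
The second step regresses a log empirical characteristic function on its model
counterpart and on polynomial controls. See \citet{fe} for the efficiency of
such methods when the series is observed.

Enumerate the lists $a$ with rational coordinates, and let $\mathcal A_n$
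contain the first $n$. Write $\psi=(\psi_a)_{a\in\mathcal A_n}$, with Jacobian
$\dot\psi$. Let $\Gamma_n(\theta)$ be the long-run covariance of
$(f_{a,t}/\varphi_a)_{a\in\mathcal A_n}$. These quantities involve only the
$r$-dimensional latent model. Let $\widehat\varphi_a$ be the average of
$\prod_j\cos(a_j\tp\widehat s_{t-j})$ over $T_0+l<t\le T$, and put
$\widehat\psi_a=\log\max(\widehat\varphi_a,1/T)$. The space of controls is
\[
\mathcal Z=\Bigl\{\Bigl(\sum_j\lambda(a_j)\Bigr)_{a\in\mathcal A_n}:
\lambda\in\PP_K\Bigr\}.
\]
We also allow $K=\infty$, in which case $\lambda$ is an arbitrary function.

Let $(\widetilde\theta,\widetilde z)$ minimize $|\widehat\psi-\psi(\theta)-z|$
over $\theta\in\Theta$ and $z\in\mathcal Z$ with $|z|\le d^{-1/2}$. Then set
$\widehat\theta_{K,n}=\widetilde\theta+\widehat h$, where
\begin{equation}\label{eq:gls}
(\widehat h,\widehat z)=\operatorname*{arg\,min}_{h\in\R^p,\;z\in\mathcal Z}
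\Bigl|\{\Gamma_n(\widetilde\theta)+n^{-1}I_n\}^{-1/2}
\{\widehat\psi-\psi(\widetilde\theta)-\dot\psi(\widetilde\theta)h-z\}\Bigr|.
\end{equation}

\begin{theorem}\label{th:upper}
Let $\Theta\subset\Theta^*$ be compact.
\begin{enumerate}
\item Let $0\le K<\infty$, $q\ge\max(4,2K+2)$ and $T/d^{2K+2}\to0$. There is a
deterministic sequence $n_T\to\infty$ such that, along every admissible
sequence,
\[
\sqrt T(\widehat\theta_{K,n_T}-\theta_T)\xrightarrow{d}
\mathcal N\{0,V_K(\theta)\}.
\]
For each large fixed $n$, the limit is centered normal with a covariance that
tends to $V_K$ uniformly on $\Theta$ as $n\to\infty$.
\item If the errors are Gaussian, part \textup{(i)} holds for $K=1$ with no
restriction on $T$ relative to $d$.
\item If $\Theta\subset\Theta^\circ$, then for each large fixed $n$,
$\sqrt T(\widehat\theta_{\infty,n}-\theta_T)$ has a centered normal limit along
every admissible sequence, with no restriction on $T$ relative to $d$.
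\end{enumerate}
\end{theorem}

Theorems~\ref{th:lower} and~\ref{th:upper} give the following efficiency bounds,
provided that $q\ge\max(4,2K+2)$.
\begin{center}
\begin{tabular}{lcc}
\hline
Sample length & Unknown error law & Gaussian errors, unknown $\Sigma_e$\\
\hline
$T\ll d^2$ & $V_0$ & $V_0$\\
$d^2\lesssim T\ll d^4$ & $V_1$ & $V_1$\\
$d^{2K}\lesssim T\ll d^{2K+2}$, $K\ge2$ & $V_K$ & $V_1$\\
\hline
\end{tabular}
\end{center}
Since $V_K$ is continuous, $V_K(\widehat\theta_{K,n_T})$ yields valid Wald
inference, for instance on the mode-specific spillovers in $A_k$ and $B_k$.

\begin{corollary}\label{co:oracle}
Let $\Theta\subset\Theta^*$ be compact with nonempty interior. An estimator with
$\sqrt T(\widehat\theta-\theta_T)\xrightarrow{d}\mathcal N\{0,V_0(\theta)\}$
along every admissible sequence exists if and only if $T/d^2\to0$. The same
holds when the errors are known to be Gaussian.
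\end{corollary}

\subsection{Gaussian quasi-maximum likelihood estimation}\label{sec:qmle}
In the oracle regime the second step can be the ordinary QMLE, and the
innovations need not be Gaussian. Set $\widehat s_t=0$ for $t\le T_0$, and let
$\widehat\theta_Q$ maximize $\sum_{t>T_0}\ell_t(\widehat s;\theta)$ over
$\Theta$.

\begin{theorem}\label{th:qmle}
Let $\theta_0$ be an interior point of a compact $\Theta\subset\Theta^*$.
Suppose Assumptions~\ref{as:load}--\ref{as:err} hold with $q\ge6$, $\eta_t$ has
a positive density on $\R^r$, and $\E|s_t|^6<\infty$. If $T/d^2\to0$, then
\[
\sqrt T(\widehat\theta_Q-\theta_0)
=\mathcal J^{-1}\frac1{\sqrt T}\sum_{t=1}^T\dot\ell_t(s;\theta_0)+o_p(1),
\qquad \mathcal J=-\E\,\partial_\theta^2\ell_0(s;\theta_0)\succ0 .
\]
\end{theorem}

This is the expansion of the oracle QMLE, so the two estimators have the same
normal limit with sandwich covariance. For cubical arrays of order three, the
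permitted sample length rises from $o(d^{2/3})$ in \citet{gj} to $o(d^2)$. By
Theorems~\ref{th:lower}(ii) and~\ref{th:strict}(i), no regular estimator can
extend this range, even for Gaussian innovations.

\section{Conclusion}\label{sec:con}
In the TF-BEKK model with Gaussian factor innovations and serially independent
errors of unknown law, the factors can be treated as observed exactly when
$T=o(d^2)$. In longer samples of polynomial length, root-$T$ inference remains
possible given enough error moments. The optimal covariance then moves through
$V_1,V_2,\dots$ as further even cumulants of the noise have to be estimated.

Some questions remain open. When $T$ grows faster than every power of $d$ and
the errors are non-Gaussian, we have the lower bound $\lim_KV_K$ and, on
$\Theta^\circ$, a root-$T$ estimator. We have not shown that their covariances
agree. The sequence $n_T$ comes from a diagonal argument, so a data-driven
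choice and a numerical study would be useful. Serially dependent errors would
bring further nuisance scores and may raise the bounds.

\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\section*{Supplementary Material}

\section{Auxiliary lemmas}
In this section $\theta$ ranges over a compact set on which $\Omega\succ0$ and
\eqref{eq:stat} holds. Neither the Kronecker form nor the nonsingularity of $A$
is used, so the lemmas also apply to unrestricted triples $(\Omega,A,B)$. Put
$\mathcal L(X)=AXA\tp+BXB\tp$, and fix $\varrho<1$ with $\varrho^2$ larger than
the maximum of the spectral radius in \eqref{eq:stat}. Constants $C$ are uniform
in $\theta$. Assumption~\ref{as:gauss} is in force except in
Lemma~\ref{le:score}(i), which is deterministic.

Replacing any one $s_i$ by $-s_i$ preserves the law of the process. Call a
random variable \emph{even} if it is invariant under these changes. A product of
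sines and cosines of the $a_j\tp s_{-j}$ that contains a sine is orthogonal to
every even variable. By uniqueness of Fourier transforms, an even integrable
$\F_0$-measurable variable $\xi$ therefore satisfies
\begin{equation}\label{eq:total}
\E(\xi f_{a,0})=0\ \text{ for all }a\quad\Longrightarrow\quad\xi=0 .
\end{equation}
The process \emph{started at} $t_0$ is defined by $s_t=0$ for $t<t_0$, and by
\eqref{eq:H} and $s_t=H_t^{1/2}\eta_t$ afterwards.

\begin{lemma}\label{le:coup}
The stationary and started processes can be built, for all $\theta$, as causal
functions of one i.i.d.\ sequence of shocks. The map $\theta\mapsto s_t$ is
$C^1$ into $L^2$. The value $s_t^{[n]}$ of the process started at $t-n+1$
depends only on the last $n$ shocks, and
\[
\|s_t-s_t^{[n]}\|_2+\|\partial_\theta s_t-\partial_\theta s_t^{[n]}\|_2
\le C\varrho^n .
\]
Each $\varphi_a$ is positive and $C^1$.
\end{lemma}

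\begin{proof}
We use a random coefficient representation \citep[cf.][]{tsay,pw}. Take
independent $\varepsilon_t\sim\mathcal N(0,I_r)$ and
$z_{t,j}\sim\mathcal N(0,1)$. Put $\Phi_{t,0}=I_r$,
$\Phi_{t,k}=\sum_{j=1}^kz_{t,j}\Psi_j\Phi_{t-j,k-j}$ and
\[
s_t=\sum_{k\ge0}\Phi_{t,k}\Sigma^{1/2}\varepsilon_{t-k},
\]
with $s_t^{[n]}$ the sum over $k<n$. The matrix $\Phi_{t,k}$ is a combination,
with orthonormal random coefficients, of distinct words of length $k$ in $A$ and
$B$. Hence $\E\tr(\Phi_{t,k}\Phi_{t,k}\tp)\le\tr\mathcal L^k(I_r)\le
C\varrho^{2k}$. With conjugate transposes, this bound persists on a complex
neighborhood of the parameter set. Cauchy's estimate then gives
$\|\partial_\theta\Phi_{t,k}\|_2\le C\varrho^k$. The convergence and smoothness
claims follow.

The series satisfies $s_t=\Sigma^{1/2}\varepsilon_t+\sum_jz_{t,j}\Psi_js_{t-j}$.
Thus $s_t$ is conditionally $\mathcal N(0,H_t)$, and the same holds for the
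started processes. Given all the $z_{t,j}$, the process is centered Gaussian.
Since $f_{a,0}$ is an average of cosines of linear forms, $\varphi_a>0$.
\end{proof}

\begin{lemma}\label{le:score}
Let $\mu_t=1+\sum_{j\ge1}\varrho^j|s_{t-j}|$ and $P\in\PP_K$.
\begin{enumerate}
\item For any path with $\mu_t<\infty$, any $j_1,\dots,j_n\ge0$, and $k\le2$
with $k+n\ge1$,
\[
|\partial_\theta^k\partial_{t-j_1}\cdots\partial_{t-j_n}\ell_t|
\le C_n\varrho^{j_1+\cdots+j_n}\mu_t^k(1+s_t\tp H_t^{-1}s_t).
\]
\item The variables $\dot\ell_t$ and $\Delta_{i,t}$ are even and have mean zero
given $\F_{t-1}$, and $\|\Delta_{i,t}\|_4\le C\varrho^{t-i}$. For the process
with parameter $\theta'$ started at $-n$, where $n\le\infty$, the moment
$\E(h\tp\dot\ell_0+\sum_{i=-n}^0\Delta_{i,0})^2$ is uniformly bounded. It tends
to $\I_\theta(h,P)$ as $(n,\theta')\to(\infty,\theta)$.
\item Suppose $g$ is a function of $(s_t)_{t\le0}$ which, with its derivatives
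in $s_i$, grows at most polynomially in $(s_i,\dots,s_0)$. Then
$\E(gQ_{i,0}\mid\F_{i-1})=\E\{P(\partial_i)g\mid\F_{i-1}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $H_t=RR\tp$ with $R=[\Sigma^{1/2},\Psi_1s_{t-1},\Psi_2s_{t-2},\dots]$,
which is affine in $s$. We have $\|H_t^{-1/2}R\|=1$, $\|H_t^{-1/2}\|\le C$ and
$\|\partial_\theta^k\Psi_j\|\le C\varrho^j$. Therefore
\[
\|H_t^{-1/2}\partial_\theta^kR\|\le C\mu_t,\qquad
\|H_t^{-1/2}\partial_\theta^k\partial_{t-j}R\|\le C\varrho^j .
\]
Every derivative of $\ell_t$ is a finite sum of traces of products of these
blocks and their transposes, with at most two further factors $H_t^{-1/2}s_t$ or
columns of $H_t^{-1/2}$. The bound follows.

(ii) With $P^{(\beta)}$ denoting partial derivatives of $P$, Leibniz's rule
gives
\begin{equation}\label{eq:leib}
\Delta_{i,t}=\sum_{\beta\ne0}\frac1{\beta!}\,
\frac{P^{(\beta)}(\partial_i)L_{i,t-1}}{L_{i,t-1}}\,
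\frac{\partial_i^\beta e^{\ell_t}}{e^{\ell_t}} .
\end{equation}
The conditional mean vanishes because $\int\partial_i^\beta e^{\ell_t}ds_t=0$,
and likewise for $\dot\ell_t$. Evenness holds because $P$ and $\ell_t$ are even.
By (i),
\[
|\Delta_{i,t}|\le C\varrho^{t-i}(1+|\eta_t|^2)^{2K}
\Bigl(1+\sum_{j=i}^{t-1}\varrho^{j-i}|\eta_j|^2\Bigr)^{2K},\qquad
|\dot\ell_t|\le C\mu_t(1+|\eta_t|^2).
\]
These inequalities give the moment bounds, also for started processes.

Under the coupling, as $(n,\theta')\to(\infty,\theta)$, the variables $s_t$ and
$\mu_t$ converge in $L^2$, while $H_t$ and $\partial_\theta H_t$ converge in
$L^1$. Hence $\dot\ell_0$ and each $\Delta_{i,0}$ converge in probability. Their
squares are uniformly integrable. For $\dot\ell_0$ this uses that $\eta_0$ is
standard normal and independent of $\mu_0$. So they converge in $L^2$, and the
geometric bound allows summation over $i$.

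(iii) Given $\F_{i-1}$, the vector $(s_i,\dots,s_0)$ has density $L_{i,0}$ and
moments of all orders. By (i), $\partial_i^\beta L_{i,0}/L_{i,0}$ grows
polynomially. Integrate by parts, using that $P$ is even.
\end{proof}

Let $\mathcal C$ be the class of bounded functions $g$ of $(s_0,s_{-1},\dots)$
such that $|g(s)-g(s')|\le[g]\sum_{j\ge0}\varrho^j|s_{-j}-s'_{-j}|$ for a finite
constant $[g]$. Write $g_t$ for its shifts. By Lemma~\ref{le:coup},
\begin{equation}\label{eq:ned}
g_t\text{ is within }C[g](n+1)\varrho^n\text{ in $L^2$ of a function of the
last $n$ shocks.}
\end{equation}
So $Dg=\sum_{t\ge0}\{\E(g_t\mid\F_0)-\E(g_t\mid\F_{-1})\}$ converges in $L^2$.
Moreover, $\sum_{t=1}^T\{g_t-\E g-(Dg)_t\}$ telescopes and is bounded in $L^2$.
This is the martingale approximation of \citet{go}. We abbreviate $f_{a,0}$ to
$f_a$.

\begin{lemma}\label{le:mom}
\begin{enumerate}
\item For finitely many $g\in\mathcal C$ and under $\theta_T\to\theta$, the sums
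$T^{-1/2}\sum_{t\le T}(g_t-\E g)$ are jointly asymptotically normal. The
limiting covariances $\E_\theta(Dg\,Dg')$ are continuous in $\theta$.
\item $\E\{Df_a\,(h\tp\dot\ell_0+\zeta_0^P)\}
=\varphi_a\{h\tp\nabla\psi_a+\sum_jP(\ii a_j)\}$.
\item The $Df_a$ with rational $a$ span a dense subspace of
\[
\mathcal M=\{\xi\in L^2(\F_0):\xi\text{ is even},\ \E(\xi\mid\F_{-1})=0\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For fixed $\theta$, apply the central limit theorem for stationary ergodic
martingale differences. Under the coupling, the lag-$n$ autocovariance of
$g_t(\theta_T)-g_t(\theta)$ tends to zero, and it is at most $C(n+1)\varrho^n$
by \eqref{eq:ned}. The normalized centered sum of these differences is therefore
negligible. The same argument gives continuity.

(ii) For stationary martingale differences $\xi_t$ we have
$\E(Df_a\,\xi_0)=\sum_{t\le0}\E(f_a\xi_t)$. For the process started at $-n$,
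differentiation of the joint density gives
$\nabla\E f_a=\sum_{t=-n}^0\E(f_a\dot\ell_t)$. The terms are
$O\{(|t|+1)\varrho^{|t|}\}$ uniformly in $n$, since \eqref{eq:ned} also holds
for started processes. Let $n\to\infty$, using Lemma~\ref{le:coup} and the $L^2$
convergence of the scores. This gives
$\E(Df_a\,\dot\ell_0)=\nabla\varphi_a$.

Similarly, $\sum_{i\le t\le0}\E(f_a\Delta_{i,t})$ converges absolutely. By
Lemma~\ref{le:score}(iii), it equals
\[
\sum_{i\le0}\E(f_aQ_{i,0})=\sum_{i\le0}\E\{P(\partial_i)f_a\}
=\varphi_a\sum_jP(\ii a_j).
\]

(iii) Sign changes commute with the conditional expectations, so
$Df_a\in\mathcal M$. If $g^{(n)}\to g$ in $L^2$ with $[g^{(n)}]$ bounded, then
$Dg^{(n)}\to Dg$ by \eqref{eq:ned}. Hence the closed span $\mathcal S$ in
question contains $Df_a$ for all real $a$. Now put
\[
g=\E(f_a\mid\F_{-1})=e^{-a_0\tp\Sigma a_0/2}
\prod_{j\ge1}e^{-(a_0\tp\Psi_js_{-j})^2/2}\prod_{j=1}^l\cos(a_j\tp s_{-j}).
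\]
Obtain $g^{(n)}$ by replacing the infinite product with
$\prod_{j\le n}\cos^n(a_0\tp\Psi_js_{-j}/\sqrt n)$. Each $g^{(n)}$ is a finite
linear combination of functions $f_{a'}$, and $g^{(n)}\to g$ boundedly and
almost surely. The constants $[g^{(n)}]$ are bounded because
$x\mapsto\cos^n(x/\sqrt n)$ is $1$-Lipschitz. Thus $Dg\in\mathcal S$, and
$f_a-g=D(f_a-g)\in\mathcal S$. If $\xi\in\mathcal M$ is orthogonal to
$\mathcal S$, then $\E(\xi f_a)=\E\{\xi(f_a-g)\}=0$ for all $a$. So $\xi=0$ by
\eqref{eq:total}.
\end{proof}

\section{Proofs for Sections~\ref{sec:model} and~\ref{sec:bounds}}

\begin{proof}[Proof of Proposition~\ref{pr:id}]
Positivity and smoothness are in Lemma~\ref{le:coup}.

\emph{Recovering $A$ and $\Sigma$.} We have $H_0\succeq\Sigma$ and
\[
H_0-\Sigma=\sum_{j=1}^n\Psi_js_{-j}s_{-j}\tp\Psi_j\tp
+B^n(H_{-n}-\Sigma)(B^n)\tp .
\]
The last term tends to zero in probability, and $(s_{-n},\dots,s_{-1})$ has a
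positive density given $\F_{-n-1}$. So $H_0$ lies in any neighborhood of
$\Sigma$ with positive probability. For $b,w\in\R^r$ and $c=A\tp b$, Gaussian
integration gives $\varphi_{(\tau w)}=\E\exp(-\tau^2w\tp H_0w/2)$ and
\[
\varphi_{(b,\tau w)}=\E\Bigl[
\frac{e^{-b\tp(\Omega+BH_0B\tp)b/2}}{(1+c\tp H_0c)^{1/2}}
\exp\Bigl\{-\frac{\tau^2}2w\tp(H_0^{-1}+cc\tp)^{-1}w\Bigr\}\Bigr].
\]
Both quadratic forms in $w$ are continuous and increasing in $H_0$. Their
essential infima are therefore their values at $\Sigma$, and
\[
\lim_{\tau\to\infty}\frac{2\chi_{(b,\tau w)}}{\tau^2}
=w\tp\{\Sigma-(\Sigma^{-1}+cc\tp)^{-1}\}w
=\frac{(b\tp A\Sigma w)^2}{1+b\tp A\Sigma A\tp b}.
\]
Letting $b\to0$ determines $A\Sigma$ up to sign, after which the formula
determines $A\Sigma A\tp$. Since $A$ is nonsingular and $A_{11}>0$, we recover
$A$ and $\Sigma$.

\emph{Recovering $B$ and $\Omega$.} Put
$N_a=\E\{(H_0-\E H_0)f_{a,-1}\}/\varphi_a$. The Hessians at $b=0$ of
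$\chi_{(b,a)}$ and $\chi_{(b,0,a)}$ are $-N_a$ and $-\mathcal L(N_a)$, because
$\E(H_1\mid\F_{-1})=\Omega+\mathcal L(H_0)$. If a symmetric $X$ is orthogonal to
every $N_a$, then $\tr(XH_0)$ is constant by \eqref{eq:total}. Its dependence on
$s_{-1}$ forces $A\tp XA=0$, so $X=0$. Thus the $N_a$ span the symmetric
matrices, and $\mathcal L$ is determined on them. This determines the map
$X\mapsto BXB\tp$, hence $B$ because $B_{11}>0$, and finally
$\Omega=\Sigma-B\Sigma B\tp$.

\emph{Density of $\Theta^\circ$.} Openness is clear. In any open subset of
$\Theta^*$, choose a point where the span of the gradients has maximal dimension
$k$, and choose $k$ contrasts whose gradients are independent there. Near that
point their gradients span all the others. If $k<p$, their common level set
contains a nonconstant $C^1$ curve, along which every $\chi_a$ is constant. This
contradicts the identification just proved.
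\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:info}]
Finiteness and continuity follow from Lemma~\ref{le:score}(ii). Suppose
$h\tp\dot\ell_0+\zeta_0^P=0$ almost surely. Given $\F_{-1}$ this variable is a
polynomial in $v=H_0^{-1}s_0$, so all its coefficients vanish.

Suppose $P\ne0$ has degree $n\ge2$ and leading form $P_n$. The part of
$\partial_{-j}\ell_0$ that is quadratic in $v$ is
$(v\tp\Psi_js_{-j})\Psi_j\tp v$. By \eqref{eq:leib}, the part of $\zeta_0^P$ of
degree $2n$ is
\[
\sum_{j\ge1}(v\tp\Psi_js_{-j})^nP_n(\Psi_j\tp v).
\]
Since $\dot\ell_0$ has degree two, this form vanishes for all $v$, almost
surely. Fix $v$ with $P_n(A\tp v)\ne0$. The first term is a nonconstant
polynomial in $s_{-1}$, and the others are $\F_{-2}$-measurable. This is
impossible because $s_{-1}$ has a conditional density. Hence $P=0$.

The derivative $\dot H_0$ in direction $h$ must now vanish. Its quadratic part
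in $s_{-1}$ gives $\dot Ass\tp A\tp+Ass\tp\dot A\tp=0$ for all $s$, so
$\dot A=0$. Since $BA\ne0$, the same argument in $s_{-2}$ gives $\dot BA=0$, so
$\dot B=0$. Then $\dot\Sigma=0$, $\dot\Omega=0$ and $h=0$.

Finally, put $\xi_a=Df_a/\varphi_a-\sum_jDf_{(a_j)}/\varphi_{(a_j)}$. By
Lemma~\ref{le:mom}(ii),
$\E\{\xi_a(h\tp\dot\ell_0+\zeta_0^P)\}=h\tp\nabla\chi_a$ for every $P$. Thus
$(h\tp\nabla\chi_a)^2\le\|\xi_a\|_2^2\,h\tp V_K^{-1}h$ for all $K$. For
$\theta\in\Theta^\circ$, apply this to $p$ contrasts with independent gradients.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Put $h=V_Kc/(c\tp V_Kc)$ at $\theta_0$, and let $P$ attain the minimum in
\eqref{eq:V}. Then $c\tp h=1$ and
$I_*:=\I_{\theta_0}(h,P)=1/(c\tp V_Kc)$.

\emph{Step 1: error laws with prescribed changes of cumulants.} Let $\omega$ be
the density on $\R^r$ proportional to $(1+|x|)^{-r-q-1}$. Let $\kappa$ be an
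even Schwartz probability density whose Fourier transform $\widehat\kappa$ has
compact support. For $S\in\PP_K$, define $\kappa_S$ by
$\widehat\kappa_S=\widehat\kappa e^S$, and put $\nu_S=\kappa_S*\omega$. The
function $\nu_S$ is real, smooth and even, and it integrates to one. The ratio
$\omega(x-y)/\omega(x)$ lies between $(1+|y|)^{\mp(r+q+1)}$. Hence
$\nu_0/\omega$ is bounded above and away from zero, and
\[
|\nu_S-\nu_0|\le\omega\int|\kappa_S-\kappa|(y)\,(1+|y|)^{r+q+1}dy .
\]
The integral tends to zero as $S\to0$, since $\kappa_S\to\kappa$ in the Schwartz
topology. So for $S$ near zero, $\nu_S$ is a positive density with
$\int|x|^q\nu_S\le C_0^q$ for a constant $C_0$, and
$\widehat\nu_S=\widehat\nu_0e^S$. When $K\le1$ we may instead take $\nu_0$
standard normal, and then every $\nu_S$ is Gaussian.

Let $\sigma=\epsilon/(C_0\sqrt d)$. For a scalar $v$, take
$\theta_v=\theta_0+vh/\sqrt T$. Let $u_t/\sigma$ be i.i.d.\ with density $\nu_S$
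for $S(a)=vT^{-1/2}P(\ii a/\sigma)$. The coefficients of $S$ are
$O(|v|d^K/\sqrt T)$. For large $T$ the construction is therefore valid on
$|v|\le v_0$, for every $v_0$ in case (i) and for some $v_0>0$ in case (ii).
Taking Fourier transforms shows that the density $\pi_v$ of $u_t$ satisfies
\begin{equation}\label{eq:flow}
\partial_v\pi_v=T^{-1/2}P(\partial)\pi_v .
\end{equation}
The law of $e_t=e_t^0+\sqrt d\,Uu_t$ belongs to $\mathcal E_T$, and
$x_t=\sqrt d\,U(s_t+u_t)+e_t^0$. It suffices to treat randomized estimators
based on $Y_t=s_t+u_t$.

\emph{Step 2: initial values.} Replace the stationary factors by the process
started at $-T_0$, where $T_0=\lceil\sqrt T\rceil$. The conditional law of
$(s_1,\dots,s_T)$ depends on the past only through $H_1$. Along a common path,
two initial values give $H_t-H_t'=B^{t-1}(H_1-H_1')(B^{t-1})\tp$. Centered
normal laws with covariances $H,H'\succeq\Omega$ are within $C\|H-H'\|$ in total
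variation. Summing over $t$, the replacement changes the law of the sample by at
most $C\,\E\|H_1-H_1'\|$. This tends to zero uniformly in $v$ by
Lemma~\ref{le:coup}. We only use bounded losses and weak limits, so the
replacement is harmless. We may also reveal $Y_t$ for $-T_0\le t\le0$.

\emph{Step 3: information.} The observations now have density
$g_v=L*\pi_v^{\otimes(T+T_0+1)}$, where $L=L_{-T_0,T}$ is evaluated at
$\theta_v$. By Lemma~\ref{le:score}, $\partial_\theta L$ and $\partial_i^\beta
L$ are integrable, with integrals bounded in $v$. So $g_v$ is absolutely
continuous in $v$, and the derivatives in \eqref{eq:flow} can be moved onto $L$.
This gives $\partial_vg_v=(L\,\mathsf S)*\pi_v^{\otimes(T+T_0+1)}$, where
\[
\mathsf S=\frac1{\sqrt T}\Bigl(\sum_th\tp\dot\ell_t+\sum_iQ_{i,T}\Bigr)
=\frac1{\sqrt T}\sum_{t=-T_0}^T
\Bigl(h\tp\dot\ell_t+\sum_{i=-T_0}^t\Delta_{i,t}\Bigr).
\]
Thus the observed score is $\E_v(\mathsf S\mid Y)$ at every $v$. It has mean
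zero, and its variance $I_T(v)$ is at most $\E_v\mathsf S^2$. The summands of
$\mathsf S$ are martingale differences, so Lemma~\ref{le:score}(ii) yields
\[
\limsup_{T\to\infty}\sup_{|v|\le v_0}I_T(v)\le I_* .
\]

\emph{Step 4: conclusion.} Put
$\widehat v=\sqrt T\,c\tp(\widehat\theta-\theta_0)$. For (i), take $v_0=b/|h|$,
which is at most $b$, and project $\widehat v$ onto $[-b,b]$. The squared error
of the projection is at most the truncated loss. The van Trees inequality
\citep{gl} bounds Bayes squared error below by the reciprocal of the average
information plus the information of the prior. For the prior proportional to
$\cos^2\{\pi v/(2v_0)\}$ on $[-v_0,v_0]$, the limiting bound is
$(I_*+\pi^2/v_0^2)^{-1}$. Let $b\to\infty$.

For (ii), let $\phi$ be bounded and $1$-Lipschitz. By Cauchy--Schwarz,
\[
|\E_{v_0}\phi(\widehat v)-\E_0\phi(\widehat v)|
\le\int_0^{v_0}\{I_T(v)\Var_v\phi(\widehat v)\}^{1/2}dv .
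\]
Under $v$, $\widehat v$ converges in law to $c\tp Z+v$. Hence
$|\E\phi(c\tp Z+v_0)-\E\phi(c\tp Z)|\le v_0\{I_*\Var(c\tp Z)\}^{1/2}$. Let
$\phi$ run through truncations of the identity. The left side tends to $v_0$,
which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:strict}]
Let $h_*$ be the direction that rescales $\Omega$, so that $\dot H_0=\Sigma$.
Put $\dot\ell_*=h_*\tp\dot\ell_0$ and
\[
\iota_k=h_*\tp V_k^{-1}h_*=\min_{P\in\PP_k}\|\dot\ell_*+\zeta_0^P\|_2^2 .
\]
For each martingale difference $\xi$ used below, Lemma~\ref{le:score}(iii) gives
\begin{equation}\label{eq:ibp}
\E(\xi\zeta_0^P)=\sum_{i\le0}\E(\xi Q_{i,0})=\sum_{i\le0}\E\{P(\partial_i)\xi\}.
\end{equation}

(i) We have $\dot\ell_*=\frac12\tr\{X(s_0s_0\tp-H_0)\}$ with
$X=H_0^{-1}\Sigma H_0^{-1}$. Write $\bar H=\E H_0=\sum_kw_kw_k\tp$ and take
$P(a)=a\tp\bar Ha$. The term $i=0$ of \eqref{eq:ibp} is $\E\tr(X\bar H)$. Let
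primes denote derivatives in $s_{-j}$ along $w_k$. Then
$X'=-H_0^{-1}H_0'X-XH_0'H_0^{-1}$ and $H_0''=2\Psi_jw_kw_k\tp\Psi_j\tp$, so
\[
\E(\dot\ell_*''\mid\F_{-1})
=2\tr(XH_0'H_0^{-1}H_0')-w_k\tp\Psi_j\tp X\Psi_jw_k .
\]
The first term is nonnegative. Also
$\bar H-\sum_j\Psi_j\bar H\Psi_j\tp=\Sigma$ by \eqref{eq:H}. Summing over $j$
and $k$ gives $\E(\dot\ell_*\zeta_0^P)\ge\E\tr(X\Sigma)>0$. Hence
$\iota_1<\iota_0$.

(ii) \emph{Reduction to one dimension.} Consider $\Omega=I_r$,
$A=\diag(\gamma,0,\dots,0)$ and $B=0$, with $\gamma>0$ small. This triple is a
limit of triples from $\Theta^*$. At $\gamma=0$ the noise scores of the
monomials are Hermite polynomials, so their Gram matrix is nonsingular for small
$\gamma$. By Lemma~\ref{le:score}(ii), $\iota_0,\dots,\iota_K$ are then
continuous at this triple. In view of (i), it suffices to prove
$\iota_k<\iota_{k-1}$ there for $2\le k\le K$.

At this triple the coordinates $2,\dots,r$ are i.i.d.\ standard normal and
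independent of the first. The noise score of a monomial involving one of them
has mean zero given the first coordinate process. Their contribution to
$\dot\ell_*$ is the noise score of $\frac12\sum_{j\ge2}a_j^2$. So for $k\ge1$,
$\iota_k$ has the same value as when $r=1$, which we now assume. The moments of
$s_t$ of any fixed order stay bounded as $\gamma\to0$.

\emph{The Gram matrix.} Put $x=\gamma s_{-1}$ and $x'=\gamma s_{-2}$. Let
$g(x,\cdot)$ be the $\mathcal N(0,1+x^2)$ density, and let
$\mathsf h_n(x,s)=\partial_s^ng/g$. This is a polynomial of degree $n$ in $s$
whose coefficients are bounded in $x$, as are all their derivatives. The
identity $\partial_xg=x\,\partial_s^2g$ gives
$\partial_x^jg=\sum_{j/2\le l\le j}c_{jl}x^{2l-j}\partial_s^{2l}g$ for constants
$c_{jl}$. By \eqref{eq:leib}, the noise score of the even monomial $a^n$ is
\[
\zeta_{(n)}=\mathsf h_n(x,s_0)+\sum_{j=1}^n\binom nj\gamma^j
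\mathsf h_{n-j}(x',s_{-1})\sum_lc_{jl}x^{2l-j}\mathsf h_{2l}(x,s_0).
\]
For even $n'>n\ge2$, apply \eqref{eq:ibp} with $\xi=\zeta_{(n)}$ and
$P(a)=a^{n'}$, and count powers of $\gamma$. The derivative $\partial_{-2}^{n'}$
contributes $O(\gamma^{n'})$. The derivative $\partial_0^{n'}$ leaves only terms
with $2l\ge n'$, which carry $\gamma^jx^{2l-j}$ and so contribute
$O(\gamma^{n'})$. The derivative $\partial_{-1}^{n'}$ gives $O(\gamma^{n'})$ on
the first term. On the $j$th summand, at least $n'-n+j$ of its derivatives fall
on functions of $x$, which gives $O(\gamma^{n'-n+2j})$. Therefore
\begin{equation}\label{eq:gram}
\E(\zeta_{(n)}\zeta_{(n')})=O(\gamma^{n'-n+2}),\qquad \E\zeta_{(n)}^2\to n! .
\end{equation}

\emph{The residual score.} Here $\dot\ell_*=\mathsf h_2(x,s_0)/2$, so
\[
\xi:=\zeta_{(2)}-2\dot\ell_*
=\Bigl(\gamma^2-\frac{2x^2}{1+x'^2}\Bigr)\mathsf h_2(x,s_0)
+\gamma^2x^2\mathsf h_4(x,s_0).
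\]
We compute $b_k=\E(\xi\zeta_{(2k)})$ from \eqref{eq:ibp}. The term $i=-2$ is
zero. For standard normal $Z$ we have $\E\mathsf h_2(x,Z)=-x^2/(1+x^2)^2$. Hence
the term $i=-1$, divided by $\gamma^{2k}$, tends to
\[
\partial_x^{2k}\frac{2x^4}{(1+x^2)^2}\Big|_{x=0}=2(2k)!\,(-1)^k(k-1).
\]
The term $i=0$ is $O(\gamma^2)$ for $k=1$, is $\{24+o(1)\}\gamma^4$ for $k=2$,
and is zero for $k\ge3$. Thus $b_k=O(\gamma^{2k})$ for all $k$, and
$b_k/\gamma^{2k}$ has a nonzero limit for $k\ge2$.

Fix $k\ge2$. Let $G$ be the Gram matrix of $\zeta_{(2)},\dots,\zeta_{(2k-2)}$,
and let $S=\diag(\gamma^{2j})_{j<k}$. By \eqref{eq:gram},
$S^{-1}GS\to\diag\{(2j)!\}$. So the regression coefficients
$\beta=G^{-1}(b_j)_{j<k}$ satisfy $\beta_j=O(\gamma^{2j})$. Using
\eqref{eq:gram} again,
\[
\E\Bigl\{\Bigl(\xi-\sum_{j<k}\beta_j\zeta_{(2j)}\Bigr)\zeta_{(2k)}\Bigr\}
=b_k+O(\gamma^{2k+2})\ne0
\]
for small $\gamma$. The residual of $\xi$ in this regression is $-2$ times that
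of $\dot\ell_*$. Hence $\iota_k<\iota_{k-1}$.

(iii) At the same triples, $\iota_1\le\|\xi\|_2^2/4=O(\gamma^4)$, whereas
$\iota_0\to r/2$ for general $r$. By continuity, $\iota_0/\iota_1$ is unbounded
on $\Theta^*$. The largest eigenvalue of $V_0^{-1}V_1$ is at least this ratio.
\end{proof}

\section{Proofs for Section~\ref{sec:est}}

\begin{proof}[Proof of Proposition~\ref{pr:first}]
Along an admissible sequence, Lemma~\ref{le:coup} gives
$\|s_t(\theta_T)-s_t(\theta)\|_2\to0$. In both settings, the laws of large
numbers below therefore follow from the ergodic theorem at the fixed value
$\theta$.

\emph{Step 1: the pilot.} Since $\E|e_t|^4\le M^4d^2$, a variance bound in the
Frobenius norm gives
\[
\Bigl\|\frac1{T_0d}\sum_{t\le T_0}e_te_t\tp\Bigr\|\le M^2/d+O_p(T_0^{-1/2}).
\]
By Cauchy--Schwarz, $(T_0d)^{-1}\sum_{t\le T_0}x_tx_t\tp-U(\E H_0)U\tp$ is
$o_p(1)$ in operator norm. The Davis--Kahan theorem and
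Assumption~\ref{as:load} give $\|W-U\|=o_p(1)$. Put $G=W\tp U$. Let
$\Lambda=G^{-1}W\tp$ when $\|G-I_r\|\le1/2$, and $\Lambda=0$ otherwise. With
probability tending to one, $y_t=G(s_t+u_t)$.

\emph{Step 2: the signal.} Let $\phi$ be the feature map of the Gaussian kernel.
It is bounded and Lipschitz, with values in a separable Hilbert space. Put
$\phi_t=\phi(y_{t-1})$, with average $\bar\phi$ over $t>T_0$. Then
$\widehat M=\widehat L\widehat L^*$, where
\[
\widehat L=\frac1{N\sqrt d}\sum_{t>T_0}x_t\{y_t\otimes(\phi_t-\bar\phi)\}^*
=U\widehat C+\widehat E .
\]
Here $\widehat C$ and $\widehat E$ replace $x_t/\sqrt d$ by $s_t$ and by
$e_t/\sqrt d$. We have $N^{-1}\sum_{t>T_0}|y_t-s_t|^2=o_p(1)$, and $|s_t|^2$ is
uniformly integrable. Hence $\widehat C$ converges in probability to
\[
C_\infty=\E\bigl(s_0[s_0\otimes\{\phi(s_{-1})-\E\phi(s_{-1})\}]^*\bigr).
\]
Suppose $v\tp C_\infty=0$ with $v\ne0$. Then $(v\tp s_0)^2$ is uncorrelated with
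$\exp(-|s_{-1}-y|^2/2)$ for every $y$. By Fourier inversion,
$\E\{(v\tp s_0)^2\mid s_{-1}\}$ is constant. But it is at least
$(v\tp As_{-1})^2$, which is unbounded. So $C_\infty$ has rank $r$.

\emph{Step 3: the noise.} Let $v$ be $\G$-measurable with $|v|\le1$. For
$t>T_0$, the variables $w_t=(v\tp e_t)y_t-W\tp\Sigma_ev/\sqrt d$ are martingale
differences for $\G\vee\sigma(e_i:i\le t)$, and $\E|w_t|^2\le C$. Since
$\sum_t(\phi_t-\bar\phi)=0$,
\[
\widehat E^*v=\frac1{N\sqrt d}
\Bigl\{\sum_tw_t\otimes\phi_t-\Bigl(\sum_tw_t\Bigr)\otimes\bar\phi\Bigr\}.
\]
Thus $\E\|\widehat E^*v\|^2\le C/(Nd)$. Summing over a basis of $\R^d$ gives
$\|\widehat E\|=O_p(T^{-1/2})$. Each of $U\tp\widehat E$, $J\tp\widehat E$ and
$W\tp\widehat E$ is $O_p\{(Td)^{-1/2}\}$.

\emph{Step 4: orientation.} Let $\widehat V$ collect the leading $r$ right
singular vectors of $\widehat L$. The smallest singular value of
$\widehat C\widehat V$ is at least that of $\widehat C$ minus $2\|\widehat E\|$.
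So the range of $\Proj_r(\widehat M)$ is spanned by
$\widetilde U=U+\widehat E\widehat V(\widehat C\widehat V)^{-1}$, and the inverse
is $O_p(1)$. By Step 3,
\[
(W\tp\widetilde U,\;J\tp\widetilde U,\;\widetilde U\tp\widetilde U)
=(G,\;J\tp U,\;I_r)+O_p\{(Td)^{-1/2}+T^{-1}\}.
\]
The matrix $W\tp\widehat U$ is a smooth function of these three $r\times r$
matrices. It equals $G$ at $(G,J\tp U,I_r)$, and its derivative is bounded
nearby because $J\tp U\succeq c_0I_r$. Take $\Xi=(W\tp\widehat U)^{-1}G-I_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
\emph{Step 1: expansion of $\widehat\psi$.} Fix $n$. Since $f_a$ is Lipschitz,
Proposition~\ref{pr:first} lets us replace $\widehat s$ by $s+u$ in
$\widehat\varphi_a$ at a cost of $o_p(T^{-1/2})$. Given $\G$, the summands are
then $l$-dependent with variance $O(1/d)$. Replacing them by their conditional
means costs $O_p\{(Td)^{-1/2}\}$. These means are
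\[
\prod_j\{\mathsf c(a_j)\cos(a_j\tp s_{t-j})-\mathsf s(a_j)\sin(a_j\tp s_{t-j})\},
\qquad
\mathsf c(b)+\ii\,\mathsf s(b)=\E(e^{\ii b\tp u_t}\mid\G).
\]
Expand the product. A term that contains a sine has a coefficient of order
$o(1)$. Its trigonometric factor has mean zero, so the average of that factor is
$O_p(T^{-1/2})$ by Lemma~\ref{le:mom}(i). With $\bar f_a$ the average of
$f_{a,t}$, it follows that
\[
\widehat\psi_a=\psi_a(\theta_T)+\sum_j\log\mathsf c(a_j)
+\frac{\bar f_a-\varphi_a(\theta_T)}{\varphi_a(\theta_T)}+o_p(T^{-1/2}).
\]

In case (i), $\mathsf c=1+\sum_{k=1}^K\mathsf c_k+O(d^{-K-1})$ on bounded sets,
where $\mathsf c_k$ is a form of degree $2k$ with coefficients $O(d^{-k})$.
Expand the logarithm and keep the terms of degree at most $2K$. This gives
$\log\mathsf c=\lambda+O(d^{-K-1})$ with $\lambda\in\PP_K$, and the remainder is
$o(T^{-1/2})$. In case (ii), $\log\mathsf c\in\PP_1$ exactly. In case (iii),
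take $\lambda=\log\mathsf c$. In all three cases,
\begin{equation}\label{eq:exp}
\sqrt T\{\widehat\psi-\psi(\theta_T)-z_T\}\xrightarrow{d}
\mathcal N\{0,\Gamma_n(\theta)\},\qquad z_T\in\mathcal Z,\quad|z_T|=O(1/d).
\end{equation}

\emph{Step 2: the information in $n$ frequencies.} Let $K<\infty$. Put
$\xi=(Df_a/\varphi_a)_{a\in\mathcal A_n}$ and
$\mathsf S=h\tp\dot\ell_0+\zeta_0^P\in\mathcal M$. By Lemma~\ref{le:mom},
$\Gamma_n=\E(\xi\xi\tp)$ and
\[
X(h,P):=\E(\xi\,\mathsf S)=\dot\psi\,h+\Bigl(\sum_jP(\ii a_j)\Bigr)_a .
\]
The map $P\mapsto P(\ii\,\cdot)$ is a bijection of $\PP_K$, so $X$ is the design
of the regression \eqref{eq:gls}. Define
\begin{align*}
\I^{(n)}_\theta(h,P)&=X(h,P)\tp(\Gamma_n+n^{-1}I_n)^{-1}X(h,P)\\
&=\I_\theta(h,P)-\min_w\bigl\{\|\mathsf S-w\tp\xi\|_2^2+|w|^2/n\bigr\}.
\end{align*}
This increases to $\I_\theta(h,P)$ by Lemma~\ref{le:mom}(iii). By Dini's
theorem, the convergence is uniform over $\theta\in\Theta$ and unit vectors
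$(h,P)$. Proposition~\ref{pr:info} then shows that $\I^{(n)}_\theta$ is positive
definite on $\Theta$ for large $n$. In particular,
\begin{equation}\label{eq:rank}
\dot\psi(\theta)h\notin\mathcal Z\qquad\text{for all }h\ne0,\ \theta\in\Theta.
\end{equation}
In case (iii), compactness provides finitely many contrasts whose gradients span
$\R^p$ at each point of $\Theta$. Contrasts annihilate $\mathcal Z$, so
\eqref{eq:rank} again holds for large $n$.

For large $n$, the map $\psi$ is also injective on $\Theta$. Indeed,
\eqref{eq:rank} for one value of $n$ separates all sufficiently close pairs. The
remaining pairs form a compact set. They are separated by finitely many rational
$a$, by Proposition~\ref{pr:id} and continuity in $a$.

\emph{Step 3: fixed $n$.} The pair $(\theta_T,z_T)$ is eventually feasible in
the preliminary minimization. By \eqref{eq:exp},
\[
\psi(\widetilde\theta)-\psi(\theta_T)+\widetilde z-z_T=O_p(T^{-1/2}).
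\]
Since $\widetilde z-z_T\to0$, injectivity gives consistency. Then
\eqref{eq:rank} gives $\widetilde\theta-\theta_T=O_p(T^{-1/2})$.

The solution of \eqref{eq:gls} is
$\widehat h=\Upsilon(\widetilde\theta)\{\widehat\psi-\psi(\widetilde\theta)\}$,
where $\Upsilon$ is continuous, $\Upsilon\dot\psi=I_p$, and $\Upsilon z=0$ for
all $z\in\mathcal Z$. The last identity removes $z_T$ exactly, however large
$\sqrt T\,z_T$ may be. Thus
\[
\widehat\theta_{K,n}-\theta_T
=\Upsilon(\widetilde\theta)\{\widehat\psi-\psi(\theta_T)-z_T\}+o_p(T^{-1/2}).
\]
The limit law is centered normal with the continuous covariance
$V^{(n)}=\Upsilon\Gamma_n\Upsilon\tp$. This proves (iii).

\emph{Step 4: efficiency.} For $K<\infty$, let $\Upsilon_+$ be the matrix that
produces both regression coefficients $(h,P)$. Then $\Upsilon_+X$ is the
identity, and
\[
\I_\theta^{-1}\preceq\Upsilon_+\Gamma_n\Upsilon_+\tp
\preceq(\I_\theta^{(n)})^{-1}.
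\]
The first inequality is Cauchy--Schwarz. The second follows from
$\Gamma_n\preceq\Gamma_n+n^{-1}I_n$. Taking $\theta$-blocks shows that
$V^{(n)}\to V_K$ uniformly on $\Theta$.

Let $\delta_{T,n}$ be the supremum, over $\theta\in\Theta$ and the permitted $U$
and $F$, of the bounded Lipschitz distance between the law of
$\sqrt T(\widehat\theta_{K,n}-\theta)$ and $\mathcal N\{0,V^{(n)}(\theta)\}$.
Step 3 and compactness give $\delta_{T,n}\to0$ for each large $n$. Choose
$n_T\to\infty$ so slowly that $\delta_{T,n_T}\to0$. This proves (i) and (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:oracle}]
Sufficiency is Theorem~\ref{th:upper}(i) with $K=0$. If $T/d^2\not\to0$, pass to
a subsequence on which it is bounded away from zero. Take an interior
$\theta_0$, a Gaussian $F_T^0$ with small covariance, and a small $\epsilon$.
The proof of Theorem~\ref{th:lower}(ii) applies along this subsequence with
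$K=1$ and Gaussian $\xi$. It gives $V_0(\theta_0)\succeq V_1(\theta_0)$. Since
$V_0\preceq V_1$, this contradicts Theorem~\ref{th:strict}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:qmle}]
Put $u_t=0$ for $t\le T_0$, and let
$\bar\mu_t=1+\sum_{j\ge0}\varrho^j(|s_{t-j}|+|u_{t-j}|)$, which is bounded in
$L^6$. Write $\bar\ell(s;\theta)=N^{-1}\sum_{t>T_0}\ell_t(s;\theta)$. When
$\|\Xi\|\le1$, Lemma~\ref{le:score}(i) gives
\[
|\partial_\theta^k\partial_{t-j}\ell_t|\le C\varrho^j\bar\mu_t^{k+2},
\qquad k\le2,
\]
on the segments joining the paths $s$, $s+u$ and $\widehat s$. Consider
$\bar\ell$ and its first two $\theta$-derivatives, uniformly on $\Theta$.
Replacing $\widehat s$ by $s+u$ changes them by
$O_p(\|\Xi\|+T^{-1})=o_p(T^{-1/2})$, where $T^{-1}$ accounts for the zero
initial values. Replacing $s+u$ by $s$ changes them by $O_p(d^{-1/2})$.

The score at $\theta_0$ needs a second-order expansion in $u$. Its linear term
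is $N^{-1}\sum_{i>T_0}b_iu_i$, with $b_i=\sum_{t=i}^T\partial_i\dot\ell_t(s)$.
The $b_i$ are $\G$-measurable and bounded in $L^2$. Given $\G$, the $u_i$ are
independent and centered. So this term is $O_p\{(Td)^{-1/2}\}$. The remainder at
time $t$ is at most $C\bar\mu_t^3(\sum_{j\ge0}\varrho^j|u_{t-j}|)^2$, whose mean
is $O(1/d)$. Since $T/d^2\to0$,
\begin{equation}\label{eq:score}
\partial_\theta\bar\ell(\widehat s;\theta_0)
=\partial_\theta\bar\ell(s;\theta_0)+o_p(T^{-1/2}).
\end{equation}

The function $\ell_t(s;\cdot)$ and its first two derivatives are dominated by
$C\bar\mu_t^4$, so the uniform ergodic theorem applies. The limit
$\E\ell_0(s;\theta)$ is maximal only when $H_0(\theta)=H_0(\theta_0)$ almost
surely. As $A$ is nonsingular and $\eta_t$ has a positive density, this forces
$\theta=\theta_0$ \citep[Remark~2.5 and Proposition~2.6]{gj}. Thus
$\widehat\theta_Q$ is consistent.

Moreover, $h\tp\mathcal Jh=\frac12\E\tr\{(H_0^{-1}\dot H_0)^2\}>0$ for $h\ne0$.
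This follows from the argument for $\dot H_0$ in the proof of
Proposition~\ref{pr:info}, which uses only the existence of a density. The
$\dot\ell_t(s;\theta_0)$ are square integrable martingale differences, so the
first $T_0$ of them are negligible. A mean value expansion of the first-order
condition, combined with \eqref{eq:score}, completes the proof.
\end{proof}

\end{document}
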